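# Local Steps at the Privacy Limit: Optimal Last-Iterate Utility of DP Local SGD under Value Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) minimization of $n$ convex, $\beta$-smooth losses whose gradients have variance at most $\tau$ and whose values lie within $\gamma$ of their average. For this class, the known last-iterate bound for DP Local SGD (DP-LSGD) contains a clipping bias that depends on the trajectory. We give a proximal, accelerated version of DP-LSGD with the same privacy accounting and an explicit last-iterate bound. Let $D$ bound the initial distance to a minimizer, and let $\rho\asymp\sqrt{d\ln(1/\delta)}/(n\epsilon)$. With enough local steps the error is of order

$$\min\Big\{\gamma,\ \beta D^2,\ \sqrt{\beta\gamma}\,D\rho,\ D\sqrt{\tau\rho},\ (\gamma\tau D^2\rho^2)^{1/3}\Big\},$$

with a logarithmic loss in the first regime only. We prove a matching lower bound for all $(\epsilon,\delta)$-DP algorithms in high dimension. In particular, the optimal smoothness-free privacy exponent is $2/3$, compared with $1/2$ under bounded variance alone.

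## 1 Introduction

In DP-LSGD, each sampled datapoint takes $K$ gradient steps on its own loss. The resulting updates are clipped, summed and released with Gaussian noise. The privacy cost depends on the number $T$ of releases but not on $K$, so one may hope to trade local computation for utility.

*Why DP "Local" SGD* (Anonymous, n.d.) analyzes this method under bounded gradient variance and $\gamma$-similarity of the losses. For clipping threshold $c$, sampling rate $q$ and $K^2=O(nq)$, its Theorem 1 bounds the excess loss of the last iterate by

$$\tilde O\Big(\frac{c+\mathcal B}{c}\Big[\frac{D^2+\tau}{\sqrt{TK}}+\frac{K\tau}{T}+T^{3/2}K^{1/2}c^2\rho^2\Big]+\frac{\gamma\mathcal B}{c}\Big).\tag{1}$$

Here $\mathcal B$ bounds the root mean square amount by which updates exceed $c$ during the run. Two questions remain.

**The Size of the Bias:** The $O(1/T)$ rate obtained from (1) reaches only a neighborhood whose size includes $\tau+\gamma\mathcal B/c$. The quantity $\mathcal B$ is measured in experiments. What error can be guaranteed from the assumptions alone, and what error is unavoidable?

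**The Effect of Local Steps:** The same experiments suggest that local steps concentrate the updates. Can this be proved, and does it improve the privacy-utility tradeoff?

We answer both questions, with a modified algorithm.

**Contribution 1: An Explicit Last-Iterate Bound.** Theorem 1 contains no $\mathcal B$ and no $K\tau/T$ term. It gives $O(1/T)$ convergence to an error that vanishes as $n$ grows, up to the usual sampling noise. The batch size need only be logarithmic in $KT$.

**Contribution 2: The Optimal Tradeoff.** Theorem 2 shows that this error is optimal in high dimension among all private algorithms, including its dependence on $\delta$. To our knowledge, the rate $(\gamma\tau D^2\rho^2)^{1/3}$ is new both as an upper bound and as a lower bound.

**Contribution 3: Provable Concentration.** Lemma 2 shows that $K$ accelerated local steps reduce the bound on the spread of the normalized updates by a factor $\tilde\Omega(K)$. This is the source of the new exponent.

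### 1.1 Related Works

**Private Convex Optimization:** For $G$-Lipschitz losses the optimal error is $\tilde\Theta(GD\rho)$ (Bassily et al., 2014). Here $G$ can be as large as $\beta D$, even for identical losses. Under second-moment conditions the optimal exponent of $\rho$ is $1/2$ (Kamath et al., 2022; Lowy & Razaviyayn, 2023; Asi et al., 2024), and Lowy (2026) treats pure DP. These works do not use value similarity. The closest algorithms to ours apply noisy gradient methods to Moreau envelopes of Lipschitz losses (Bassily et al., 2019), with acceleration in Gao et al. (2024). They use the envelope to obtain smoothness, whereas we also use it to reduce sensitivity.

**Clipping and Local Updates:** Das et al. (2021), Zhang et al. (2022) and Shulgin et al. (2025) study private local methods with clipped or normalized updates. Khah et al. (2025) bound the best iterate of private clipped SGD at any fixed threshold. Liu (2026) and Jiang et al. (2026) bound the last iterate of clipped SGD without privacy or local steps. For non-private Local SGD with exact local gradients, Patel et al. (2026) prove the rate $\beta D^2/(KT)+D\sqrt{\tau/T}$.

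**Borrowed Techniques:** Proximal local problems come from Li et al. (2020) and Dinh et al. (2020). The server update is Nesterov's method in the form of Allen-Zhu & Orecchia (2017), with thresholds of order $1/t$ as in Gorbunov et al. (2020). Shrinking balls appear in Feldman et al. (2020) and Biswas et al. (2020). The lower bound uses fingerprinting (Bun et al., 2014; 2017), row replication (Steinke & Ullman, 2016) and a block arrangement like that of Ghazi et al. (2024).

## 2 Preliminaries

Let $F=\frac1n\sum_i f_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is convex and $\beta$-smooth. We start at the origin, assume that $F$ has a minimizer $w^*$ with $\|w^*\|\le D$, and write $F^*=F(w^*)$. All $O(\cdot)$ constants are absolute. The following are the two assumptions behind (1).

**Assumption 1** (Bounded Variance). $\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2\le\tau$ for all $w$.

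**Assumption 2** (Value Similarity). $|f_i(w)-F(w)|\le\gamma$ for all $i$ and $w$.

**Definition 1** (DP). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(X)\in E)\le e^\epsilon\mathbb P(\mathcal M(X')\in E)+\delta$ for all events $E$ and all datasets $X,X'$ differing by the addition or removal of one point.

**Definition 2** (Moreau Envelope). For $h>0$, let $f^h(y)=\min_x\{f(x)+\|x-y\|^2/(2h)\}$, with minimizer $\mathrm{prox}_{hf}(y)$. Set $f^0=f$.

The proximal map is nonexpansive. The envelope is convex and $\min\{\beta,1/h\}$-smooth, with $\nabla f^h(y)=(y-\mathrm{prox}_{hf}(y))/h$ (Beck, 2017, Chapter 6).

Write $\mathcal{CP}(v,c)=v\min\{1,c/\|v\|\}$. The algorithm uses two operations.

- **Release.** $\mathsf{Rel}((v_i);c)=\frac1{nq}\big(\sum_{i\in S}\mathcal{CP}(v_i,c)+\mathcal N(0,\nu^2c^2I)\big)$. The fresh batch $S$ contains each index independently with probability $q$, and the normalizer $nq$ is public.
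- **Local update.** $\mathsf{Loc}_i(y,h,r)$ takes $K$ gradient steps on $\min_{\|\Delta\|\le r}\{f_i(y+\Delta)+\|\Delta\|^2/(2h)\}$, starting at $0$. The first is a projected gradient step. The others are accelerated projected steps (V-FISTA in Beck, 2017). All have step size $1/(\beta+1/h)$.

Define

$$\rho=\frac{\nu\sqrt d}{nq\sqrt T},\qquad \chi=\frac{1-q}{nq},\qquad \Lambda=\ln(32KT),\qquad H=\frac{K^2}{32\beta\Lambda^2}.$$

Choose $h\in[0,H]$, and replace it by $0$ if $h<1/\beta$. Put $\omega=1/(32T)$ if $h>0$ and $\omega=0$ otherwise. The remaining parameters are

$$L=\min\{\beta,1/h\},\qquad \tau_h=\min\{\tau,2\gamma L\},\qquad Z=\min\{\sqrt{8\gamma L},\sqrt{\tau/\rho}\},$$

$$b=\rho Z+\omega\sqrt{\tau_h},\qquad v=b+\sqrt{\chi\tau_h/T},\qquad s=\min\Big\{\frac1{32L},\frac D{T^2v}\Big\}.$$

**Algorithm 1** Proximal DP-LSGD

*Phase I.* Set $x_0=z_0=0$, $a_t=st/64$ and $A_t=st(t+1)/128$. For $t=1,\dots,N=\lceil T/2\rceil$:

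1. Set $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$.
2. Set $\tilde g_i=-\mathsf{Loc}_i(y_t,h,\infty)/h$, or $\tilde g_i=\nabla f_i(y_t)$ if $h=0$.
3. Release $\hat g_t=\mathsf{Rel}((\tilde g_i);C_t)$, where $C_t=40D/(st)+16Z$.
4. Set $x_t=y_t-s\hat g_t$ and $z_t=\mathcal{CP}(z_{t-1}-a_t\hat g_t,D)$.

If $h=0$, output $\hat w=x_N$.

*Phase II.* Set $u_0=x_N$ and $r_0=\|u_0\|+D$. For $j=0,\dots,J-1$, where $J=\lceil\Lambda\rceil$:

1. Set $r_j=4^{-j}r_0$, $h_j=2^{-j}h$ and $\Delta_i^j=\mathsf{Loc}_i(u_j,h_j,r_j)$.
2. Let $\hat\Delta_j$ be the average of $N_j=\lceil2^{-j}T/8\rceil$ independent calls to $\mathsf{Rel}((\Delta_i^j);r_j)$.
3. Set $u_{j+1}=u_j+\mathcal{CP}(\hat\Delta_j,r_j)$.

Output the last iterate $\hat w=u_J$.

**Lemma 1** (Privacy). *Let $T\ge8\Lambda$. Algorithm 1 has the privacy guarantee of $T$ steps of DP-SGD with sampling rate $q$ and noise multiplier $\nu$.*

Indeed, it makes at most $\lceil T/2\rceil+T/4+J\le T$ releases, and each threshold depends only on earlier releases. Privacy does not rely on Assumptions 1 and 2.

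Put $\rho_0=\sqrt{d\ln(1/\delta)}/(n\epsilon)$. For $q=1$ and $\epsilon\le\ln(1/\delta)$, the choice $\nu=2\sqrt{T\ln(1/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-DP (Bun & Steinke, 2016), and then $\rho=2\rho_0$. For $q<1$, Theorem 1 of Abadi et al. (2016) gives absolute constants $c_1,c_2$ such that $\nu=c_2q\sqrt{T\ln(1/\delta)}/\epsilon$ suffices whenever $\epsilon<c_1q^2T$. In that case $\rho=c_2\rho_0$.

## 3 Utility and Optimality of Proximal DP-LSGD

### 3.1 Utility in Convex Optimization

**Theorem 1** (Last Iterate). *Suppose that Assumptions 1 and 2 hold, that $8\Lambda\le T\le1/(16\rho)$, and that either $q=1$ or $nq\ge400\Lambda$. For every $h\in[0,H]$,*

$$\mathbb E F(\hat w)-F^*=O\Big(\underbrace{\frac{LD^2}{T^2}+D\sqrt{\frac{\chi\tau_h}T}}_{(A)}+\underbrace{\min\{h\tau,\gamma\Lambda\}}_{(B)}+\underbrace{D\min\{\rho\sqrt{\gamma L},\sqrt{\tau\rho}\}}_{(C)}\Big).\tag{2}$$

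*In particular, the choice $h=\min\big\{H,\max\{D/(T\sqrt\tau),(\gamma D^2\rho^2/\tau^2)^{1/3}\}\big\}$ gives*

$$\mathbb E F(\hat w)-F^*=O\Big(\frac{D\sqrt\tau}T+\frac{\beta D^2\Lambda^2}{K^2T^2}+D\sqrt{\frac{\chi\tau}T}+(\gamma\tau D^2\rho^2)^{1/3}+\frac{\Lambda\sqrt{\beta\gamma}\,D\rho}{K}\Big).\tag{3}$$

*Bound (2) also holds without Assumption 2, with $\gamma=\infty$.*

The proof is in Appendix A and has three steps.

i) The normalized local updates approximate the gradients of the envelopes $f_i^h$. These gradients concentrate as $h$ grows.

ii) Phase I minimizes the average envelope. When its gradient is small, concentration controls the clipping bias. When its gradient is large, the descent of the step pays for the bias.

iii) A small envelope gap can correspond to an objective gap about $\beta h$ times larger. Phase II avoids this factor by following a sequence of good points with geometrically decreasing noise.

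In (2), term (A) is the optimization error and (B) is the drift caused by local steps. Term (C) covers both the privacy noise and the clipping bias. Unlike in (1), the noise term in (3) decreases with $K$.

Now define

$$\mathcal R(\rho)=\min\Big\{\gamma,\ \beta D^2,\ \sqrt{\beta\gamma}\,D\rho,\ D\sqrt{\tau\rho},\ (\gamma\tau D^2\rho^2)^{1/3}\Big\}.$$

**Corollary 1.** *Let $q=1$, $\rho=2\rho_0$, $T=\lfloor1/(16\rho)\rfloor$ and $\mathcal R=\mathcal R(\rho)$. Suppose that $T\ge8\Lambda$ and $K\ge\Lambda\sqrt{32\beta\gamma}\,D\rho/\mathcal R$. Then either the initial point or Algorithm 1 with a suitable $h$ has expected excess loss $O(\mathcal R)$. If $\mathcal R=\gamma$, the bound is $O(\gamma\Lambda)$ instead.*

*Proof.* We have $1/T=O(\rho)$ and $\mathcal R\le\gamma$. The condition on $K$ says that $H\ge h_*:=\gamma D^2\rho^2/\mathcal R^2$. There are four cases.

- If $\mathcal R=\beta D^2$, output the initial point.
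- If $\mathcal R=\sqrt{\beta\gamma}D\rho$, use (2) with $h=0$, noting that $\beta D^2\rho^2=\mathcal R^2/\gamma\le\mathcal R$.
- If $\mathcal R=D\sqrt{\tau\rho}$, take $h=D^2\rho^2/\mathcal R\le h_*$. Then $LD^2\rho^2\le\mathcal R$ and $h\tau=\rho\mathcal R$.
- Otherwise take $h=h_*$. Then $LD^2\rho^2\le\mathcal R^2/\gamma$ and $D\rho\sqrt{\gamma L}\le\mathcal R$. Moreover, either $h\tau=\mathcal R$ or $\gamma=\mathcal R$. ∎

### 3.2 A Matching Lower Bound

**Theorem 2** (All Private Algorithms). *Let $\epsilon\le1$, $\delta\le(100n)^{-2}$, $d\ge256\ln(1/\delta)$ and $\rho_0\le1$. For all $\beta,\tau,\gamma,D>0$ and every $(\epsilon,\delta)$-DP algorithm, there are $n$ losses satisfying the conditions of Section 2 on which its output $\hat w$ has*

$$\mathbb EF(\hat w)-F^*=\Omega\Big(\min\Big\{\mathcal R(\rho_0),\frac{\gamma d}{n\epsilon}\Big\}\Big).$$

The proof is in Appendix B. The bound matches Corollary 1 whenever $d\ge n\epsilon\mathcal R/\gamma$, and in particular whenever $d\ge n\epsilon$.

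For illustration, take $\gamma=\tau=D=1$ and $\beta\ge1$. The Lipschitz theory gives $\beta\rho$, and bounded variance alone gives at best $\rho^{1/2}$. The optimal error under both assumptions is $\min\{\sqrt\beta\rho,\rho^{2/3}\}$.

## 4 Clipping Bias Reduction by Local Steps

Let $\Phi=\frac1n\sum_if_i^h$ and $\Gamma=\min\{h\tau/2,\gamma\}$.

**Lemma 2** (Concentration and Drift). *For every $y$:*

*(a) $\|\nabla f_i^h(y)-\nabla\Phi(y)\|\le\sqrt{8\gamma L}$ for every $i$.*

*(b) $\frac1n\sum_i\|\nabla f_i^h(y)-\nabla\Phi(y)\|^2\le\tau_h$.*

*(c) $F^h(y)-\Gamma\le\Phi(y)\le F(y)$.*

*Moreover, any points $w_1,\dots,w_n$ with mean $\bar w$ and variance $V=\frac1n\sum_i\|w_i-\bar w\|^2$ satisfy*

$$F(\bar w)\le\frac1n\sum_if_i(w_i)+\min\{\sqrt{\tau V},\gamma\}.\tag{4}$$

Part (a) bounds every sample, so it removes the heavy tail that Assumption 1 allows. Raw gradients have spread $O(\sqrt{\beta\gamma})$, while proximal updates have spread $O(\sqrt{\gamma/h})$. A threshold at the latter scale costs $D\rho\sqrt{\gamma/h}$ in privacy noise, and part (c) charges $h\tau$ in drift. Balancing the two gives $(\gamma\tau D^2\rho^2)^{1/3}$.

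## 5 Conclusion and Prospects

Value similarity lets local steps exchange clipping bias for a smaller drift error. In high dimension, this exchange attains the optimal privacy-utility tradeoff at the last iterate.

**Limitations:** The upper bound concerns Algorithm 1 above, and we do not claim it for constant-step DP-LSGD. The method needs bounds on $\beta,\tau,\gamma,D$. The condition $T\ge8\Lambda$ in Corollary 1 excludes smoothness constants that are exponential in $1/\rho$. A logarithmic gap remains when $\mathcal R=\gamma$, and the bounds do not match when $\gamma d/(n\epsilon)\ll\mathcal R$. We prove no lower bound on $T$ or $K$.

## A Proof of Theorem 1: Last-Iterate Utility

### A.1 Main Proof

We use two further lemmas, proved in A.3 and A.4.

**Lemma 3.** *Suppose that $H\ge1/\beta$ and $0<h'\le H$. Let $P$ be the objective of $\mathsf{Loc}_i(y,h',r)$, with constrained minimizer $\Delta^*$. The output $\Delta$ is feasible and satisfies*

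$$P(\Delta)-P(\Delta^*)\le\tfrac\beta2e^{-2\Lambda}\|\Delta^*\|^2,\qquad\|\Delta-\Delta^*\|\le\|\Delta^*\|/(32T).$$

**Lemma 4.** *If $\|\tilde g-g\|\le\omega\|g\|$, then $\|\mathcal{CP}(\tilde g,C)-\mathcal{CP}(g,C)\|\le\min\{\omega\|g\|,2\omega C\}$.*

Put

$$\mathcal E=LD^2/T^2+\Gamma+D\rho Z+D\sqrt{\chi\tau_h/T}.$$

The hypotheses give $\chi\le1/4$, $\omega\le1/32$ and $\sqrt{\tau_h}\le Z$.

**One step of Phase I.** Condition on the history before step $t$, and write $\mathbb E_t$ for the conditional expectation. Let $g_i=\nabla f_i^h(y_t)$, $g=\nabla\Phi(y_t)$ and $C=C_t$. Lemma 3 gives $\|\tilde g_i-g_i\|\le\omega\|g_i\|$. Define

$$m=\frac1n\sum_i\mathcal{CP}(\tilde g_i,C),\qquad m_0=\frac1n\sum_i\mathcal{CP}(g_i,C),\qquad M=\frac1n\sum_i\|\mathcal{CP}(\tilde g_i,C)\|^2.$$

Then $\mathbb E_t\hat g_t=m$ and $\mathbb E_t\|\hat g_t\|^2=\|m\|^2+\chi M+\rho^2TC^2$.

Smoothness, convexity and nonexpansiveness of projection give, respectively,

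$$\Phi(x_t)\le\Phi(y_t)-s\langle g,\hat g_t\rangle+\tfrac12Ls^2\|\hat g_t\|^2,$$

$$A_t\Phi(y_t)\le A_{t-1}\Phi(x_{t-1})+a_t\Phi(w^*)+a_t\langle g,z_{t-1}-w^*\rangle,$$

$$\tfrac12\|z_t-w^*\|^2\le\tfrac12\|z_{t-1}-w^*\|^2-a_t\langle\hat g_t,z_{t-1}-w^*\rangle+\tfrac12a_t^2\|\hat g_t\|^2.$$

Let $U_t=A_t(\Phi(x_t)-\Phi(w^*))+\frac12\|z_t-w^*\|^2$. Combine the three inequalities using $Ls\le1/32$, $a_t^2\le sA_t/32$ and $\|z_{t-1}-w^*\|\le2D$. This yields

$$\mathbb E_t\Big[U_t-U_{t-1}+\frac{sA_t}{32}\|\hat g_t\|^2\Big]\le W_t+\frac{sA_t}{16}\rho^2TC^2,\tag{5}$$

where

$$W_t=-sA_t\langle g,m\rangle+2Da_t\|m-g\|+\frac{sA_t}{16}(\|m\|^2+\chi M).$$

We claim that

$$W_t\le2Da_tb+sA_t(3b^2+\chi\tau_h)+\omega^2D^2.\tag{6}$$

*Case 1: $\|g\|\le C/2$.* If $Z=\sqrt{8\gamma L}$, Lemma 2(a) shows that no $g_i$ is clipped, so $m_0=g$. If $Z=\sqrt{\tau/\rho}$, the inequality $(x-C/2)_+\le x^2/(2C)$ gives

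$$\|m_0-g\|\le\frac1n\sum_i(\|g_i-g\|-C/2)_+\le\frac{\tau}{2C}\le\rho Z.$$

Lemma 4 gives $\|m-m_0\|\le\omega(\|g\|+\sqrt{\tau_h})$. In either case, therefore, $\|m-g\|\le b+\omega\|g\|$. We obtain

$$\langle g,m\rangle\ge\tfrac34\|g\|^2-2b^2,\qquad\|m\|^2\le3\|g\|^2+2b^2,\qquad M\le2(\|g\|^2+\tau_h).$$

Young's inequality and $a_t^2\le sA_t/32$ give $2Da_t\omega\|g\|\le\frac14sA_t\|g\|^2+\omega^2D^2$. The total coefficient of $sA_t\|g\|^2$ in $W_t$ is thus at most $-\frac34+\frac14+\frac5{16}<0$. The remaining terms give (6).

*Case 2: $\|g\|>C/2$.* Lemma 4 and nonexpansiveness of clipping give

$$\|m-\mathcal{CP}(g,C)\|\le2\omega C+\sqrt{\tau_h}\le C/8.$$

Hence $\langle g,m\rangle\ge\frac38C\|g\|$ and $\|m-g\|\le\frac54\|g\|$. Also $\|m\|^2+\chi M\le2C^2\le4C\|g\|$. It follows that

$$W_t\le\|g\|\big(\tfrac52Da_t-\tfrac18sA_tC\big)\le0,$$

because $A_t/a_t=(t+1)/2$ and $sC\ge40D/t$. This proves (6).

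**Summing Phase I.** From $A_t\le st^2/64$ and $\sum_tA_t\le TA_N$,

$$\sum_tsA_t\rho^2TC_t^2=O(\rho^2T^2D^2+sA_NT^2\rho^2Z^2).$$

Sum (5), apply (6) and $\rho T\le1$, and divide by $A_N\ge sT^2/512$:

$$\mathbb E\Phi(x_N)-\Phi(w^*)+\frac s{32A_N}\sum_tA_t\mathbb E\|\hat g_t\|^2=O\Big(\frac{D^2}{sT^2}+Db+sT^2v^2\Big).$$

By the choice of $s$, the right side is $O(LD^2/T^2+Dv)$. If $h>0$, then $L=1/h$ and $h\tau_h=2\Gamma$, so $D\omega\sqrt{\tau_h}\le LD^2/T^2+\Gamma$. The right side is therefore $O(\mathcal E)$. Lemma 2(c) now gives

$$\mathbb E[F^h(x_N)-F^*]+\frac s{32A_N}\sum_tA_t\mathbb E\|\hat g_t\|^2=O(\mathcal E).\tag{7}$$

Both terms on the left are nonnegative. This proves (2) when $h=0$.

Assume from now on that $h\ge1/\beta$. The identity $A_tx_t=A_{t-1}x_{t-1}+a_tz_{t-1}-sA_t\hat g_t$ gives

$$\|x_N\|\le D+\frac s{A_N}\Big\|\sum_tA_t\hat g_t\Big\|.$$

By Cauchy–Schwarz, (7), $s\le h$ and $D^2\le hT^2\mathcal E$,

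$$\mathbb Er_0^2=O(D^2+sT\mathcal E)=O(hT^2\mathcal E).$$

Since $\rho T\le1$ and $\beta h\le K^2$, we conclude that

$$\big(\rho^2/h+\beta e^{-2\Lambda}\big)\,\mathbb Er_0^2=O(\mathcal E).\tag{8}$$

**One stage of Phase II.** Define

$$\bar\Delta_j=\frac1n\sum_i\Delta_i^j,\qquad S_j^2=\frac1n\sum_i\|\Delta_i^j\|^2,\qquad p_j=u_j+\bar\Delta_j,$$

$$e_j=u_{j+1}-p_j,\qquad\Psi_j=F(p_j)-F^*+\frac{S_j^2}{4h_j}.$$

Let $p$ be any point with $\|p-u_j\|\le r_j$. Compare each local solution with $p-u_j$ using Lemma 3, and average over $i$. Then apply (4) and $\sqrt\tau S_j\le h_j\tau+S_j^2/(4h_j)$. This gives

$$\Psi_j\le F(p)-F^*+\frac{\|p-u_j\|^2}{2h_j}+\min\{h_j\tau,\gamma\}+\beta e^{-2\Lambda}r_j^2.\tag{9}$$

For $j=0$, take $p=\mathrm{prox}_{hF}(u_0)$. This point is admissible because $\|p-u_0\|\le\|w^*-u_0\|\le r_0$. For this choice, $F(p)+\|p-u_0\|^2/(2h)=F^h(u_0)$.

For $j\ge1$, the choice $p=p_{j-1}$ is admissible on the event

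$$\mathcal G_j=\{\|e_l\|\le r_l/4\text{ for all }l<j\}.$$

Since $\|\bar\Delta_j\|\le r_j$, we have $\|e_j\|\le\|\hat\Delta_j-\bar\Delta_j\|$. Conditionally on the history before stage $j$,

$$\frac{\mathbb E_j\|e_j\|^2}{2h_{j+1}}\le\frac{\chi S_j^2+\rho^2Tr_j^2}{N_jh_j}\le\frac{S_j^2}{4h_j}+8\cdot4^{-j}\frac{\rho^2r_0^2}h.$$

The first term on the right is already part of $\Psi_j$. Moreover, $\mathcal G_{j+1}\subseteq\mathcal G_j$, and $\mathcal G_j$ is determined before stage $j$. Thus (9) implies

$$\mathbb E[\Psi_{j+1}\mathbf 1_{\mathcal G_{j+1}}]\le\mathbb E[\Psi_j\mathbf 1_{\mathcal G_j}]+\min\{h_{j+1}\tau,\gamma\}+8\cdot4^{-j}\big(\rho^2/h+\beta e^{-2\Lambda}\big)\mathbb Er_0^2.$$

Summing over $j$ and using (7) and (8),

$$\mathbb E[\Psi_{J-1}\mathbf 1_{\mathcal G_{J-1}}]=O(\mathcal E+\min\{h\tau,\gamma\Lambda\}).\tag{10}$$

**The failure event.** Condition on the history before stage $j$. With probability at least $1-e^{-3\Lambda}$, the Gaussian part of $\hat\Delta_j-\bar\Delta_j$ has norm at most

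$$\rho r_j\sqrt{T/d}\,(\sqrt d+\sqrt{6\Lambda})\le2\rho Tr_j\le r_j/8.$$

The sampling part vanishes if $q=1$. Otherwise we use the following Bernstein inequality (Pinelis, 1994, Theorem 3.4). Independent centered Euclidean vectors with $\|X_i\|\le a$ and $\sum_i\mathbb E\|X_i\|^2\le V$ satisfy

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2ax/3}\Big).$$

Take $a=r_j$, $V=N_jnq\,r_j^2$ and $x=N_jnq\,r_j/8$. The sampling part then exceeds $r_j/8$ with probability at most $2e^{-3nq/400}\le2e^{-3\Lambda}$.

Conditionally on Phase I, the event $\mathcal G_{J-1}$ therefore fails with probability at most $3Je^{-3\Lambda}=O(e^{-2\Lambda})$. We always have $\|u_J-w^*\|\le r_0+\sum_jr_j\le3r_0$. By smoothness and (8), failure contributes $O(\mathcal E)$ to the expected excess loss.

**The last iterate.** We always have $\|e_{J-1}\|\le2r_{J-1}\le8e^{-\Lambda}r_0$. Smoothness and $\|\nabla F\|^2\le2\beta(F-F^*)$ give

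$$F(u_J)-F^*\le2\Psi_{J-1}+\beta\|e_{J-1}\|^2.$$

Applying this on $\mathcal G_{J-1}$ with (8) and (10) proves (2). Bound (3) follows by substitution, using $L\le1/h$. If a prescribed $h<1/\beta$ is replaced by $0$, then $L$ is unchanged and (B) disappears, so both bounds remain valid. ∎

### A.2 Proof of Lemma 2

We use the classical argument behind Landau's inequality. The difference $e=f_i^h-F^h$ satisfies $|e|\le\gamma$. Both envelopes are convex and $L$-smooth, so

$$|e(y+x)-e(y)-\langle\nabla e(y),x\rangle|\le L\|x\|^2/2.$$

Taking $x=\nabla e(y)/L$ gives $2\gamma\ge e(y+x)-e(y-x)\ge\|\nabla e(y)\|^2/L$. Hence

$$\|\nabla f_i^h(y)-\nabla F^h(y)\|\le\sqrt{2\gamma L}.\tag{11}$$

Averaging and the triangle inequality give (a).

For $h>0$, let $p=\mathrm{prox}_{hF}(y)$. Then $y=p+h\nabla F(p)$ and $\mathrm{prox}_{hf_i}(p+h\nabla f_i(p))=p$. Nonexpansiveness gives

$$\|\nabla f_i^h(y)-\nabla F^h(y)\|\le\|\nabla f_i(p)-\nabla F(p)\|.$$

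For $h=0$ the same holds with $p=y$. The mean minimizes the mean squared distance, so Assumption 1 and (11) imply (b).

For (4), convexity and $\sum_i(w_i-\bar w)=0$ give

$$\frac1n\sum_if_i(w_i)\ge F(\bar w)+\frac1n\sum_i\langle\nabla f_i(\bar w)-\nabla F(\bar w),w_i-\bar w\rangle\ge F(\bar w)-\sqrt{\tau V}.$$

Assumption 2 and Jensen's inequality also bound the left side below by $F(\bar w)-\gamma$.

Part (c) is trivial for $h=0$. For $h>0$, take $w_i=\mathrm{prox}_{hf_i}(y)$ in (4):

$$\Phi(y)=\frac1n\sum_if_i(w_i)+\frac{V+\|\bar w-y\|^2}{2h}\ge F^h(y)+\frac V{2h}-\min\{\sqrt{\tau V},\gamma\}\ge F^h(y)-\Gamma.$$

The upper bound follows from $f_i^h\le f_i$. ∎

### A.3 Proof of Lemma 3

The objective $P$ is $\sigma$-strongly convex and $(\beta+\sigma)$-smooth, where $\sigma=1/h'$. The projected gradient inequality (Beck, 2017, Theorem 10.16) shows that the first iterate satisfies

$$P(\Delta^1)-P(\Delta^*)+\tfrac{\beta+\sigma}2\|\Delta^1-\Delta^*\|^2\le\tfrac\beta2\|\Delta^*\|^2.$$

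By Theorem 10.42 of Beck (2017), the gap after $k$ V-FISTA steps from $\Delta^1$ is at most

$$(1-\kappa^{-1/2})^k\big(P(\Delta^1)-P(\Delta^*)+\tfrac\sigma2\|\Delta^1-\Delta^*\|^2\big),\qquad\kappa=1+\beta h'.$$

Here $\kappa\le2\beta H=K^2/(16\Lambda^2)$ and $k=K-1\ge K/2$, so the contraction factor is at most $e^{-2\Lambda}$. Strong convexity then gives $\|\Delta-\Delta^*\|^2\le\beta h'e^{-2\Lambda}\|\Delta^*\|^2\le\|\Delta^*\|^2/(32T)^2$. ∎

### A.4 Proof of Lemma 4

Nonexpansiveness gives the bound $\omega\|g\|$, which suffices if $\|g\|\le C$. Otherwise put $\theta=C/\|g\|<1$, so that $\|\theta\tilde g-\mathcal{CP}(g,C)\|\le\omega C$. The vector $\mathcal{CP}(\tilde g,C)$ has the same direction as $\theta\tilde g$, and its norm lies between $\theta\|\tilde g\|$ and $C$. These two numbers differ by at most $\omega C$. The triangle inequality completes the proof. ∎

## B Proof of Theorem 2: Lower Bound

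Notation in this appendix is independent of Appendix A. We divide the coordinates into blocks and let each sample carry information about at most one block. Smaller blocks improve value similarity but increase the variance.

### B.1 Parameters

Let $\mathcal L=\ln(1/\delta)\ge9$ and $\alpha=\min\{\mathcal R(\rho_0),\gamma d/(n\epsilon)\}$. The second term in $\alpha$ ensures that $d(\gamma\rho_0/\alpha)^2\ge\mathcal L$. Set

$$b=\min\big\{d,\lceil256d(\gamma\rho_0/\alpha)^2\rceil\big\},\qquad m=\lfloor d/b\rfloor,\qquad u=\sqrt{d/b},$$

$$r=\lfloor\sqrt{b/\mathcal L}/16\rfloor,\qquad k=\lfloor\mathcal L/(4\epsilon)\rfloor,\qquad\lambda=rk/n.$$

Since $b\ge256\mathcal L$, the integers $m,r,k$ are positive. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we obtain

$$\frac{u^2}2\le m\le u^2,\qquad\frac{\rho_0}{256u}\le\lambda\le\frac{\rho_0}{64u},\qquad\frac\alpha{17\gamma\rho_0}\le u\le\max\Big\{1,\frac\alpha{\gamma\rho_0}\Big\}.\tag{12}$$

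In particular, $m\lambda\le\rho_0u\le1$, because $\alpha\le\gamma$ and $\rho_0\le1$. Finally, set

$$G=\frac\alpha{20D\rho_0},\qquad g=\frac G{\sqrt b},\qquad a=\frac D{2\sqrt d},\qquad\ell=\frac{2g}\beta.$$

Since $\alpha\le\beta D^2$, we have $\lambda\ell\le\rho_0G/(32\beta\sqrt d)\le a/4$.

### B.2 The Losses

Define scalar functions by

$$\psi(x)=\frac g{2\ell}(|x|-a)_+^2,\qquad\varphi(0)=0,\qquad\varphi'(x)=\Big(1-\frac{(|x|-a)_+}\ell\Big)_+.$$

Then $|\varphi'|\le1$ and $|\varphi|\le a+\ell/2$. The functions $\psi$ and $\psi\pm g\varphi$ have continuous, piecewise linear derivatives with slopes in $[0,2g/\ell]=[0,\beta]$. They are therefore convex and $\beta$-smooth.

Choose $m$ disjoint blocks of $b$ coordinates, and let $f_0(w)=\sum_{j=1}^d\psi(w_j)$. For each block $B$, choose rows $z_1,\dots,z_r\in\{\pm1\}^B$. For each row, include $k$ copies of the loss

$$f_0(w)-g\sum_{j\in B}z_{ij}\varphi(w_j).$$

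This uses $m\lambda n\le n$ samples. The remaining samples have loss $f_0$.

**Similarity.** Every loss, and hence $F$, is within $bg(a+\ell/2)$ of $f_0$. By (12) and $\alpha\le\sqrt{\beta\gamma}D\rho_0$,

$$|f_i-F|\le\frac{GD}u+\frac{2G^2}\beta\le\frac{17\gamma}{20}+\frac\gamma{200}\le\gamma.$$

**Variance.** The variance is at most the mean squared distance of the gradients from $\nabla f_0$. This is at most

$$m\lambda G^2\le\rho_0uG^2\le\max\Big\{\frac{\alpha^2}{D^2\rho_0},\frac{\alpha^3}{\gamma D^2\rho_0^2}\Big\}\le\tau.$$

**Minimizer.** The objective is separable, with $F_j(x)=\psi(x)-\lambda g\bar z_j\varphi(x)$. Here $\bar z_j$ is the mean of the $r$ entries in coordinate $j$, and is zero outside the blocks. For $|x|>a+\lambda\ell$, the derivative of $F_j$ has the sign of $x$. A minimizer therefore exists in $[-2a,2a]^d$, and its norm is at most $D$.

**Excess loss.** Let $\theta_j$ be $\hat w_j/a$ truncated to $[-1,1]$, and let $t_j=(|\hat w_j|-a)_+$. Since $|\varphi(\hat w_j)-a\theta_j|\le t_j$,

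$$F_j(\hat w_j)\ge-\lambda ga\bar z_j\theta_j-\lambda gt_j+\frac{gt_j^2}{2\ell}\ge-\lambda ga\bar z_j\theta_j-\frac{\lambda^2g\ell}2.$$

Also $\min F_j\le-\lambda ga|\bar z_j|$. Using $\lambda\ell\le a/4$,

$$F_j(\hat w_j)-\min F_j\ge\lambda ga\big(|\bar z_j|-\bar z_j\theta_j-\tfrac18\big).\tag{13}$$

### B.3 Fingerprinting

Draw independent $p_j$ uniformly from $[-1,1]$. Given these, draw the signs $z_{ij}$ independently with means $p_j$. Jensen's inequality gives $\mathbb E|\bar z_j|\ge1/2$.

Fix a block $B$. For $j\in B$, let $\mu_j(p)=\mathbb E[\theta_j\mid p_j=p]$, which is a polynomial in $p$. Differentiating the product distribution gives

$$(1-p^2)\mu_j'(p)=\mathbb E\Big[\theta_j\sum_i(z_{ij}-p)\,\Big|\,p_j=p\Big].$$

Integration by parts yields $\mathbb E[\theta_j\sum_i(z_{ij}-p_j)]=2\mathbb E[p_j\theta_j]$. With $X_i=\sum_{j\in B}\theta_j(z_{ij}-p_j)$, it follows that

$$\sum_{j\in B}\mathbb E[\bar z_j\theta_j]=\Big(\frac12+\frac1r\Big)\sum_i\mathbb EX_i\le\frac32\sum_i\mathbb E(X_i)_+.\tag{14}$$

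Now replace the $k$ copies of row $i$ by copies of a fresh row with the same means. Let $X_i'$ be the score of the new output against the original row. Given $(p_j)$, that output is independent of the original row. Hoeffding's inequality therefore gives $\mathbb P(X_i'>x)\le e^{-x^2/(2b)}$.

The two datasets differ by $2k$ additions or removals, and $2k\epsilon\le\mathcal L/2$. Group privacy gives

$$\mathbb P(X_i>x)\le\min\{1,e^{\mathcal L/2-x^2/(2b)}\}+2k\sqrt\delta.$$

Since $X_i\le2b$, integrating over $[0,2b]$ gives

$$\mathbb E(X_i)_+\le\sqrt{b\mathcal L}+\sqrt{\pi b/2}+4bk\sqrt\delta\le2\sqrt{b\mathcal L}+4bk\sqrt\delta.$$

We have $r\le\sqrt{b/\mathcal L}/16$ and $rk\sqrt\delta\le n\sqrt\delta\le1/100$. Hence (14) is at most $\frac32(b/8+b/25)\le b/4$.

By (13), each block contributes at least $\lambda gab/8$ to the expected excess loss. Summing over the blocks and using (12),

$$\mathbb E[F(\hat w)-F^*]\ge\frac{m\lambda gab}8=\frac{m\lambda GD}{16u}\ge\frac{\rho_0GD}{8192}=\frac\alpha{163840}.$$

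Every dataset in the support satisfies the conditions of Section 2, so at least one of them attains this bound. ∎
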